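\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PR}{\mathbf{Pr}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}

\title{On the Least Joint Entropy of Pairwise Independent Variables with Prescribed Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much randomness do $n$ pairwise independent variables need when the distribution of each one is prescribed? Gavinsky and Pudl\'ak gave lower bounds, which they showed to be tight for unbiased bits and infinitely many $n$.

We find the answer up to an additive $o(1)$ as $n\to\infty$, for arbitrary, possibly different, distributions whose non-zero probabilities are bounded below by a positive constant. If the $j$th variable takes $k_j$ values and its largest probability is $w_j$, then the least entropy is $\log(1+\sum_j(k_j-1))+o(1)$ and the least min-entropy is $\log(1+\sum_j(1/w_j-1))+o(1)$. For variables with rare values we prove lower bounds up to twice as large as theirs. In particular, for fixed $d\ge2$ and $(\log n)/n\ll q\le n^{-0.68}$, the least entropy of $n$ $d$-wise independent bits of mean $q$ is $d\log(1/q)+o(1)$.
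\end{abstract}

\section{Introduction}

Variables $X_1,\dots,X_n$ are $d$-wise independent if every $d$ of them are mutually independent. They are useful in algorithms and in combinatorics because they can be generated from few random bits. An application usually dictates the distribution of each $X_j$, and one wants the joint entropy of $X=(X_1,\dots,X_n)$ to be as small as possible.

Following Babai~\cite{B13}, Gavinsky and Pudl\'ak~\cite{GP} proved that pairwise independent bits with means $q_j$ satisfy
\begin{equation}\label{gp}
H[X]\ge\sup_{0<t\le n}\frac{\log(n+1-t)}{1+t^{-2}\sum_j\frac{(1-2q_j)^2}{q_j(1-q_j)}}.
\end{equation}
They also bounded the min-entropy, for bits and for larger alphabets. All these bounds are at most $\log(n+1)$, a value that Hadamard matrices attain for unbiased bits. They left open the asymptotic behavior for most other parameters, even for equally distributed bits.

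For uniform distributions on alphabets of prime-power size, classical orthogonal arrays are optimal for special $n$~\cite{R47}. For arbitrary distributions on bounded alphabets, the best upper bound that we know of is $2\log n+O(1)$; see Koller and Megiddo~\cite{KoM} and Albanna et al.~\cite{AHSD}. Bhangale and Potukuchi~\cite{BP} treated a different range, that of unbiased bits with $d$ linear in $n$.

Our main result (Theorems~\ref{t_main} and~\ref{t_min}) closes the gap between $\log n$ and $2\log n$ to an additive $o(1)$. Suppose that $X_j$ takes $k_j\ge2$ values, each with probability at least a fixed $\eta>0$, and let $w_j$ be its largest probability. Then the least entropy and the least min-entropy under pairwise independence are, respectively,
\[
\log\Big(1+\sum_j(k_j-1)\Big)+o(1)\quad\text{and}\quad
\log\Big(1+\sum_j\Big(\frac1{w_j}-1\Big)\Big)+o(1).
\]
The distributions may be different and irrational, and independence is exact. In the limit, the least entropy depends only on the sizes of the alphabets. For example, $n$ variables distributed as $(\frac12,\frac13,\frac16)$ need $\log n+1+o(1)$ bits, and so do $n$ uniform ternary variables.

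The lower bounds here come from the orthogonality argument of~\cite{R47,L65,GP}, applied to a full basis of functions of each variable. The main work is the construction, which needs an approximate analogue of a Hadamard matrix for any given distributions. We start from random sequences and, at each frequency separately, group their Fourier coefficients into nearly orthogonal bases. The groupings at different frequencies are unrelated. We realize all of them in one array by using the multiplicative independence of Gauss sums. A component of small weight then makes the independence exact.

When some values are rare, \eqref{gp} can be too small by a factor of two. For bits of mean $\lambda/n$, with $\lambda$ fixed, it gives $(\frac{\lambda}{\lambda+1}+o(1))\log n$. We find the true coefficient for every $\lambda$; it is $\frac{2\lambda}{\lambda+1}$ for integers $\lambda\ge2$. More generally, we determine the asymptotics for pairwise independent bits of mean $q\le1/2$ whenever $q\le n^{-0.68}$, or $q=n^{-o(1)}$, or $1/q$ is a power of two. For $(\log n)/n\ll q\le n^{-0.68}$ we do so for every fixed $d$, with additive error $o(1)$. Finally, we show that for three-wise independent bits of fixed mean $q<1/2$ the entropy exceeds $\log(n/q)$ by a positive constant, for large $n$. This contrasts with the tight bound $\log 2n$ of~\cite{GP} for $q=1/2$.

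\section{Preliminaries}

We write $H$ for Shannon entropy, $H_{\min}$ for min-entropy and $\log$ for the binary logarithm. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order. A mixture with weights $t=(t_i)$ satisfies
\begin{equation}\label{mix}
H\Big[\sum_it_iP_i\Big]\le H[t]+\sum_it_iH[P_i].
\end{equation}

Let $\mu=(\mu_1,\dots,\mu_n)$, where $\mu_j$ is a distribution with support $[k_j]$, $k_j\ge2$. It is \emph{$\eta$-bounded} if all $\mu_j(x)\ge\eta$; then $k_j\le1/\eta$. Put
\[
w_j=\max_x\mu_j(x),\qquad R=\sum_j(k_j-1),\qquad K^*=1+\sum_j(1/w_j-1).
\]
Let $h_d(\mu)$ and $h_d^{\min}(\mu)$ be the least entropy and min-entropy of a $d$-wise independent $X$ with $X_j\sim\mu_j$. For $n$ bits of mean $q\le1/2$ we write $h_d(n,q)$.

Choose $\psi_j:[k_j]\to\RR^{k_j-1}$ whose coordinates, together with the constant $1$, form an orthonormal basis of $L^2(\mu_j)$. We call it a \emph{feature map} of $\mu_j$. The square matrix with rows $\sqrt{\mu_j(x)}\,(1,\psi_j(x))$ is orthogonal, so $|\psi_j(x)|^2=1/\mu_j(x)-1$. For a string $x$ let
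\[
\psi(x)=(\psi_1(x_1),\dots,\psi_n(x_n))\in\RR^R,\qquad\Psi(x)=(1,\psi(x)).
\]
If $P$ is a signed measure of total mass $1$ on strings, we call $M(P)=\sum_xP(x)\Psi(x)\Psi(x)^T$ a \emph{formal moment matrix}. These matrices form an affine space. Their blocks are indexed by $0,\dots,n$. Block $(j,0)$ determines the $j$th marginal of $P$, and hence block $(j,j)$. A distribution $P$ is pairwise independent with marginals $\mu$ if and only if $M(P)=I$.

We use the following known results.

\begin{lemma}[Carath\'eodory; see~\cite{KoM}]\label{l_car}
Every distribution on $\{0,1\}^n$ has the same $d$-wise marginals as some distribution on at most $(n+1)^d$ points.
\end{lemma}

\begin{lemma}[Batson, Spielman and Srivastava~\cite{BSS}]\label{l_bss}
For finitely many $v_i\in\RR^m$ and $0<\gamma\le1$ there are $s_i\ge0$, only $O(m/\gamma^2)$ of them non-zero, such that $\sum v_iv_i^T\preceq\sum s_iv_iv_i^T\preceq(1+\gamma)\sum v_iv_i^T$.
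\end{lemma}

Apply this to the vectors $\sqrt{P(x)}\Psi(x)$ for a distribution $P$, and divide by the new total mass, which lies in $[1,1+\gamma]$. This gives a distribution $P'$ on $O(R/\gamma^2)$ points with $\|M(P')-M(P)\|\le\gamma\|M(P)\|$.

\begin{lemma}[Lata\l a~\cite{La}]\label{l_lat}
A real matrix $\Delta$ with independent mean-zero entries satisfies
\[
\E\|\Delta\|=O\Big(\max_s\Big(\sum_t\E\Delta_{st}^2\Big)^{1/2}+\max_t\Big(\sum_s\E\Delta_{st}^2\Big)^{1/2}+\Big(\sum_{s,t}\E\Delta_{st}^4\Big)^{1/4}\Big).
\]
\end{lemma}

Let $\chi$ be a non-trivial multiplicative character of a finite field $F$, with $\chi(0)=0$, and let $\vartheta$ be the canonical additive character. The Gauss sum is $G(\chi)=\sum_u\chi(u)\vartheta(u)$.

\begin{lemma}[see~\cite{IR,W}]\label{l_gauss}\leavevmode
\begin{enumerate}
\item $|G(\chi)|=\sqrt{|F|}$, $G(\bar\chi)=\chi(-1)\overline{G(\chi)}$, and $\sum_u\chi(u)\vartheta(tu)=\bar\chi(t)G(\chi)$ for $t\in F$.
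\item (Hasse--Davenport) Over the extension of degree $e$, $G(\chi\circ\mathrm{Norm})=(-1)^{e-1}G(\chi)^e$.
\item (Stickelberger) For primes $p$ and $Q\equiv1\pmod p$, there are a character $\chi$ of $\FF_Q$ of order $p$ and a valuation of the $pQ$th cyclotomic field under which $G(\chi^m)$ has value $m/p$ for $0<m<p$.
\item (Dirichlet) $\sum_{m=1}^{p-1}m\varrho(m)\ne0$ for every odd Dirichlet character $\varrho$ modulo $p$.
\end{enumerate}
\end{lemma}

\section{Lower bounds}

We give three bounds. The first is sharp when no value is rare, and the other two cover cases in which it can be improved.

\subsection{Pairwise independent finite-outcome variables}

For bits, the min-entropy bound below is that of~\cite{GP}. For uniform distributions it is a known bound on repeated rows of orthogonal arrays (see~\cite{S18}).

\begin{theorem}\label{t_low}
For every $\mu$ we have $h_2^{\min}(\mu)\ge\log K^*$. If $\mu$ is $\eta$-bounded, then
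\[
h_2(\mu)\ge\log(R+1)-\log\Big(1+\frac2{n\eta^2}\Big).
\]
\end{theorem}

\begin{proof}
Let $X\sim P$ with $M(P)=I$, and put $K(x)=|\Psi(x)|^2=1+\sum_j(1/\mu_j(x_j)-1)$. Then
\[
K(x)=\sum_yP(y)\langle\Psi(x),\Psi(y)\rangle^2\ge P(x)K(x)^2.
\]
So $P(x)\le1/K(x)\le1/K^*$, which is the first claim.

The variable $K=K(X)$ has mean $m=R+1$ and is at least $n\eta$. By pairwise independence its variance is at most $\sum_jk_j/\eta\le2m/\eta$. The identity
\[
\frac1K=\frac1m-\frac{K-m}{m^2}+\frac{(K-m)^2}{m^2K}
\]
therefore gives $\E[1/K]\le(1+2/(n\eta^2))/m$. By Jensen's inequality, $H[X]\ge\E\log K\ge-\log\E[1/K]$.
\end{proof}

\subsection{Variables with rare values}

Karloff and Mansour~\cite{KaM} showed that, for fixed $d$, $d$-wise independent bits of mean $d/n$ need $\Omega(n^d)$ sample points. The next theorem gives an effect of the same kind for entropy. Put
\[
\kappa(\lambda)=\max_{s=3,4,\dots}\frac{2\lambda(2s-\lambda)}{s(s+1)}.
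\]
Comparing consecutive terms shows that the maximum is attained at $s=\max\{3,\lceil\lambda\rceil\}$. Thus $\kappa(\lambda)=\lambda-\lambda^2/6$ for $\lambda\le3$, $\kappa(\lambda)=2\lambda/(\lambda+1)$ for integers $\lambda\ge2$, and $\kappa(\lambda)\to2$ as $\lambda\to\infty$.

\begin{theorem}\label{t_rare}
Let $X$ be $d$-wise independent with marginals $\mu$, where $2\le d\le n$, and let $S_t$ count the $j$ with $\mu_j(X_j)<2^{-t}$. Then
\[
H[X]\ge\int_0^\infty\E\min\{S_t,d\}\,dt\ge\int_0^\infty\kappa(\E S_t)\,dt.
\]
For bits of mean $q\le1/2$ and $S=\sum_jX_j$,
\[
H[X]\ge\E\min\{S,d\}\cdot\log(1/q)\ge\kappa(nq)\log(1/q).
\]
\end{theorem}

\begin{proof}
The probability of a string $x$ is at most the product of the $d$ smallest numbers $\mu_j(x_j)$. Minus the logarithm of that product is $\int_0^\infty\min\{S_t(x),d\}\,dt$. This gives the first inequality.

Next we use the polynomial of Dawson and Sankoff~\cite{DS}. For integers $s\ge3$ and $y\ge0$,
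\begin{equation}\label{ds}
\min\{y,2\}\ge\frac{2y(2s+1-y)}{s(s+1)}=\frac{4sy-2y(y-1)}{s(s+1)}.
\end{equation}
Indeed, the right side is $0$ at $y=0$, is $4/(s+1)\le1$ at $y=1$, and is at most $2$ at every integer. Pairwise independence gives $\E[S_t(S_t-1)]\le(\E S_t)^2$, and the second inequality follows. For bits, $S_t\ge S$ whenever $t<\log(1/q)$, and \eqref{ds} applies to $S$ in the same way.
\end{proof}

For $q=n^{-\alpha}$ with $1/2<\alpha<1$ this gives $(2\alpha-o(1))\log n$, whereas \eqref{gp} never exceeds $\log(n+1)$.

\subsection{Three-wise independent biased bits}

The next theorem may be compared with Cameron's restrictions on extensions of symmetric designs~\cite{C73}, which concern an exact version of its extremal situation.

\begin{theorem}\label{t_three}
For every fixed $0<q<1/2$ there is $\gamma>0$ such that $h_3(n,q)\ge\log(n/q)+\gamma$ for all large $n$.
\end{theorem}

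\begin{proof}
Otherwise there is a sequence of such distributions $P$, with $n\to\infty$, for which $H[P]\le\log(n/q)+o(1)$. Take $\psi_j(x)=(x-q)/\sqrt{q(1-q)}$ and put $g(x,y)=\langle\psi(x),\psi(y)\rangle/n$. Let $c(x,y)$ be the fraction of positions where both $x$ and $y$ are $1$.

Call $x$ typical if its weight is within $n^{2/3}$ of $qn$. The other strings have total probability $O(n^{-1/3})$. For typical $x,y$ we have $g(x,x)=1+o(1)$ and $c(x,y)=q^2+q(1-q)g(x,y)+o(1)$. Expanding and using three-wise independence, we get for typical $x$
\begin{equation}\label{third}
\sum_yP(y)g(x,y)^2=\frac{1+o(1)}n,\qquad
\sum_yP(y)c(x,y)g(x,y)^2=\frac{q^2+o(1)}n.
\end{equation}
(The third central moments contribute only $O(n^{-2})$.)

The term $y=x$ of the second sum is $(q+o(1))P(x)$, so $P(x)\le(1+o(1))q/n$. On the other hand, the entropy assumption gives $\sum_{x\text{ typical}}P(x)\log\frac q{nP(x)}\le o(1)$. By Markov's inequality there is a set $\mathcal S$ of typical strings, of probability $1-o(1)$, on which $P(x)=(1+o(1))q/n$ uniformly. Then $|\mathcal S|=(1+o(1))n/q$, and \eqref{third} gives, uniformly for $x\in\mathcal S$,
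\begin{equation}\label{third2}
\sum_{y\in\mathcal S}g(x,y)^2=O(1),\qquad\sum_{y\in\mathcal S\setminus\{x\}}c(x,y)g(x,y)^2=o(1).
\end{equation}

The matrix with entries $n\sqrt{P(x)P(y)}\,g(x,y)$ is an orthogonal projection of rank $n$. Its principal submatrix $\Pi$ on $\mathcal S$ has rank at most $n$, eigenvalues in $[0,1]$ and trace $n-o(n)$. Hence $\tr\Pi^2$ and $\tr\Pi^3$ are also $n-o(n)$. So $C=\Pi-qI$ has $\|C\|\le1$ and
\[
\tr C^3=(1-3q+3q^2)n-q^3|\mathcal S|+o(n)=(1-q)(1-2q)n+o(n).
\]

The diagonal entries of $C$ are $o(1)$, and the others are $(q+o(1))g(x,y)$. Let $C'$ keep the off-diagonal entries with $c(x,y)<q^2/2$ and be zero elsewhere. The kept entries have $g(x,y)\le-q/3$. Thus $\tr C'^3\le0$, and by \eqref{third2} each row has $O(1)$ of them, so $\|C'\|=O(1)$. Also by \eqref{third2}, $\|C-C'\|_F^2=o(n)$. It follows that $|\tr C^3-\tr C'^3|=O(\sqrt n)\|C-C'\|_F=o(n)$, a contradiction.
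\end{proof}

\section{Upper bounds}

We first match both bounds of Theorem~\ref{t_low}, and then turn to rare values.

\subsection{Entropy of finite-outcome variables}

\begin{theorem}\label{t_main}
Fix $\eta>0$. As $n\to\infty$, uniformly over all $\eta$-bounded $\mu$,
\[
h_2(\mu)=\log\Big(1+\sum_{j=1}^n(k_j-1)\Big)+o(1).
\]
\end{theorem}

The proof uses four lemmas. The first two turn an approximate solution into an exact one, and the last two supply the approximate solution.

Repairing a distribution by mixing in a small component is an idea of Alon, Goldreich and Mansour~\cite{AGM}. Here we also have to control the entropy of that component. Call a formal moment matrix $M$ \emph{$t$-close} if $M-I\succeq-tI$ and each row of $M-I$ has Euclidean norm at most $t$. This holds if $\|M-I\|\le t$, but it also allows large positive eigenvalues.

\begin{lemma}\label{l_real}
Let $\mu$ be $\eta$-bounded and $c=\eta^2/100$. Every $(c/2)$-close $M$ equals $M(P)$ for a distribution $P$ with
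\[
H[P]\le\log R+2\log\|M\|+4\log(1/\eta)+O(1),
\]
where the constant is absolute.
\end{lemma}

\begin{proof}
We first realize any $c$-close matrix $T$, without regard to entropy, by Gaussian rounding with Krivine's sine substitution~\cite{Kr}. Write
\[
T=\begin{pmatrix}1&b^T\\ b&I+bb^T+D\end{pmatrix}.
\]
Then $|b|\le c$, $D\succeq-2cI$, and the rows of $D$ have norm at most $2c$. Let $D'$ be $D$ with its diagonal entries set to zero, so that $D'\succeq-4cI$. Put $\tau=2\pi/\eta^2$ and $C=I+(\sin\tau D'_{st})_{s,t}$. Use $|\sin y-y|\le|y|^3/6$, and bound the norm of the remainder by its largest absolute row sum. This shows that the least eigenvalue of $C$ is at least $1-4\tau c-(2\tau c)^3/6>0$.

Let $Z$ be a centered Gaussian vector with covariance $C$, and put $Y=b+\frac\eta2\sgn Z$. The identity $\E[\sgn Z_s\sgn Z_t]=\frac2\pi\arcsin C_{st}$ gives $\E[Y_sY_t]=b_sb_t+D_{st}$ for $s\ne t$. Also $\E Y=b$. Let $Y^{(j)}$ be the $j$th block of $Y$. Given $Y$, draw the $X_j$ independently with probabilities
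\[
\mu_j(x)\big(1+\langle Y^{(j)},\psi_j(x)\rangle\big).
\]
These are non-negative, because $|Y^{(j)}|\le c+\sqrt\eta/2$ and $|\psi_j(x)|\le1/\sqrt\eta$. We have $\E[\psi_j(X_j)\mid Y]=Y^{(j)}$. So the moment matrix of $X$ agrees with $T$ off the diagonal blocks, and therefore everywhere.

Now put $M_1=M$. Given a $(c/2)$-close $M_i$, the matrix $T_i=2M_i-I$ is $c$-close and can be realized. By Lemma~\ref{l_bss} there is a distribution $P_i$ on $O(R\|M_i\|^2/c^2)$ points with $\|T_i-M(P_i)\|\le c/2$. Then
\[
M_{i+1}=2M_i-M(P_i)=I+T_i-M(P_i)
\]
is $(c/2)$-close and has norm at most $2\le2\|M\|$. Thus $P=\sum_{i\ge1}2^{-i}P_i$ has $M(P)=M$, and \eqref{mix} bounds its entropy.
\end{proof}

Taking $M=I$ gives a bound that is useful even when $\eta$ tends to zero:
\begin{equation}\label{crude}
h_2(\mu)\le\log R+4\log(1/\eta)+O(1).
\end{equation}

\begin{lemma}\label{l_complete}
Let $\mu$ be $\eta$-bounded and let $\eps>0$ be small enough in terms of $\eta$. For $\omega\in[N]$ and $j\in[n]$ let $\pi_{\omega j}$ be a distribution on $[k_j]$. Let $W$ be the $N\times R$ matrix whose block $(\omega,j)$ is the mean of $\psi_j^T$ under $\pi_{\omega j}$. Suppose that
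\begin{enumerate}
\item[(a)] $\frac1N\sum_\omega\pi_{\omega j}=\mu_j$ for every $j$;
\item[(b)] the numbers $\sigma_{\omega j}=1-\max_x\pi_{\omega j}(x)$ have average at most $5\eps$ for each fixed $\omega$ and for each fixed $j$;
\item[(c)] $\|W\|\le\sqrt N$.
\end{enumerate}
Then $h_2(\mu)\le\log\max\{N,R\}+O_\eta(\eps^{1/5}\log(1/\eps))$.
\end{lemma}

\begin{proof}
Constants may depend on $\eta$. Under $\pi_{\omega j}$, each coordinate of $\psi_j$ has second and fourth central moments $O(\sigma_{\omega j})$. Put $D=I-W^TW/N$. By (c), $0\preceq D\preceq I$. By (a), each diagonal entry of $D$ is an average of these variances, so it is $O(\eps)$ by (b). Since $D^2\preceq D$, the rows of $D$ have norm $O(\sqrt\eps)$. Moreover $N\ge\operatorname{rank}W\ge\tr(I-D)\ge R/2\ge n/2$.

Draw all $x_{\omega j}\sim\pi_{\omega j}$ independently, and write the matrix with rows $\psi(x_\omega)^T$ as $W+\Delta$. Split the columns of $\Delta$ into at most $1/\eta$ sets, each with at most one column per variable. Each set gives a matrix with independent entries, so Lemma~\ref{l_lat} yields $\E\|\Delta\|=O(\eps^{1/4}\sqrt N)$. Fix an outcome obeying this bound, and let $P_0$ be the distribution of $x_\omega$ for a uniform $\omega$. The columns of $W$ sum to zero by (a), so
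\[
\Big\|I-M(P_0)-\begin{pmatrix}0&0\\0&D\end{pmatrix}\Big\|=O(\eps^{1/4}).
\]

Put $\delta=\eps^{1/5}$ and $M=I+\frac{1-\delta}\delta(I-M(P_0))$. This formal moment matrix is $O(\eps^{1/20})$-close and has norm $O(1/\delta)$. Lemma~\ref{l_real} realizes it by some $P_1$ with $H[P_1]\le\log R+O(\log(1/\delta))$. The mixture $(1-\delta)P_0+\delta P_1$ has moment matrix $I$, and \eqref{mix} finishes the proof.
\end{proof}

It remains to satisfy (a)--(c) with $N$ close to $R$. Let $p$ be a large prime, $\zeta=\exp(2\pi\mathrm i/p)$ and $\ell=\lceil\log^2p\rceil$. Let $\nu_1,\dots,\nu_\ell$ be $\eta$-bounded distributions with feature maps $\phi_i$. The combined map $\phi=(\phi_1,\dots,\phi_\ell)$ takes values in $\RR^r$, where $\ell\le r\le\ell/\eta$. For a function $f$ from $\ZZ_p$ to the product of the $\ell$ alphabets, put
\[
\hat f(m)=p^{-1/2}\sum_{\alpha\in\ZZ_p}\phi(f(\alpha))\zeta^{-m\alpha}\in\CC^r.
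\]

\begin{lemma}\label{l_group}
Let $0<\eps<1$ and let $p$ be large enough in terms of $\eta,\eps$. There are functions $f_1,\dots,f_A$, not necessarily distinct, and an integer $B$ with $A\le rB\le(1+\eps)A$, such that:
\begin{enumerate}
\item[(i)] for uniform $\alpha$, the distribution $\bar\nu_{ai}$ of the $i$th coordinate of $f_a(\alpha)$ satisfies $\bar\nu_{ai}\le(1+\eps)\nu_i$;
\item[(ii)] for each $m\ne0$ there is a map $s_m:[A]\to\ZZ_B$ such that, for every $s$, the matrix with rows $\hat f_a(m)^T$, $s_m(a)=s$, has norm at most $(1+\eps)\sqrt r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Constants may depend on $\eta,\eps$. Draw the values of $f$ independently from $\nu_1\times\dots\times\nu_\ell$. Call $f$ \emph{good} if it satisfies (i) and $|\hat f(m)|\le(1+\eps)\sqrt r$ for all $m\ne0$. By Chebyshev's inequality, (i) fails with probability $O(\ell/p)$. The variable $|\hat f(m)|^2$ has mean $r$. It is a sum of $\ell$ independent terms, which have uniformly exponential tails by Hoeffding's inequality. By Bernstein's inequality it exceeds $(1+\eps)^2r$ with probability $\exp(-\Omega(\ell))=o(1/p)$. So $f$ is good with probability $1-o(1)$ as $p\to\infty$.

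Fix $m\ne0$. Each of the $\ell$ blocks of $\hat f(m)$ is a sum of $p$ independent centered vectors of length $O(p^{-1/2})$, in bounded dimension. Since $\sum_\alpha\zeta^{2m\alpha}=0$, the block has the real covariance matrix of a standard complex Gaussian vector. Gaussian smoothing at scale $p^{-1/6}$ changes a $1$-Lipschitz function by $O(p^{-1/6})$ and makes its third derivatives $O(p^{1/3})$. Replace the summands one at a time by Gaussians with the same covariance (Lindeberg's method). This changes the expectation of the smoothed function by $O(p^{1/3}\cdot p\cdot p^{-3/2})=O(p^{-1/6})$. By Kantorovich--Rubinstein duality, applied independently to each block, $f$ can be coupled with a standard complex Gaussian $Z\in\CC^r$ so that
\[
\E|\hat f(m)-Z|=O(\ell p^{-1/6}).
\]

Let $V$ be a Haar-random unitary $r\times r$ matrix, and let $\rho$ be an independent copy of $|Z|$. Each row of $\rho V$ is distributed as $Z$. Using the coupling for each row, we obtain a random tuple $\mathbf f=(f^{(1)},\dots,f^{(r)})$ whose members are each distributed as $f$. Call the tuple \emph{successful} if the matrix with rows $\hat f^{(t)}(m)^T$ has norm at most $(1+\eps)\sqrt r$. This norm is at most $\rho$ plus the sum of the $r$ coupling errors. So the probability $\delta_m$ of failure satisfies
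\[
\delta_m\le\exp(-\Omega(r))+O(r\ell p^{-1/6})=o(1/r).
\]

Now fix $p$ and take a large integer $J$. List each good $f$ exactly $\lceil Jr\PR[f]\rceil$ times. This list does not depend on $m$, and its length is $A=Jr\PR[f\text{ is good}]+O_p(1)$.

For a given $m$, take $\lfloor J\PR[\mathbf f]\rfloor$ copies of each successful tuple $\mathbf f$, and delete the members that are not good. This gives at most $J$ groups. They use each $f$ at most $Jr\PR[f]$ times, so they can be drawn disjointly from the list. At most $Jr\delta_m+O_p(1)$ entries of the list remain, and we put each in a group by itself. Every group obeys the norm bound in (ii). For large $p$ and then large $J$, there are at most $B=\lfloor(1+\eps/2)J\rfloor$ groups, and $A\le rB\le(1+\eps)A$.
\end{proof}

The next lemma lets us prescribe phases at each frequency separately. Quadratic Gauss sums have been used to prescribe signs in block constructions of generalized Hadamard matrices; see de Launey and Dawson~\cite{dLD} and Sz\"oll\H osi~\cite{Sz}. We use Gauss sums of order $p$. Their multiplicative independence is classical (see~\cite{Y66}), and we include the short argument.

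\begin{lemma}\label{l_phase}
Let $p\ge5$ be prime and $\tau>0$. Let $z_{ab}(m)$ be complex numbers of modulus $1$, for $a\in[A]$, $b\in\ZZ_B$ and $1\le m<p/2$. For every sufficiently large $y$ there are an abelian group $U$ with $y\le|U|\le(1+\tau)y$, a set $U^*\subseteq U$ with $|U^*|\ge(1-\tau)|U|$, maps $\Phi_{ab}:U^*\to\ZZ_p$, and numbers $z'_{ab}(m)$ within $\tau$ of $z_{ab}(m)$, with the following property. For every $1\le m<p/2$ and every character $\xi$ of $U$, the matrix
\[
\Big(\sum_{u\in U^*}\zeta^{m\Phi_{ab}(u)}\xi(u)\Big)_{a,b}
\]
either is zero or arises from $\sqrt{|U|}\,(z'_{ab}(m))_{a,b}$ by multiplying rows and columns by numbers of modulus $1$.
\end{lemma}

\begin{proof}
Take $Q$ and $\chi$ as in Lemma~\ref{l_gauss}(3). For $m\in\ZZ_p^*$ put $g_m=G(\chi^m)/\sqrt Q$ and $\Gamma_m=g_{3m}/g_m^3$. Since $p$ is odd, $\chi(-1)=1$. Hence $g_{-m}=g_m^{-1}$ and $\Gamma_{-m}=\Gamma_m^{-1}$.

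Suppose that $\prod_mg_m^{E(m)}=1$ for an odd function $E:\ZZ_p^*\to\ZZ$. The exponents sum to zero, so $\prod_mG(\chi^m)^{E(m)}=1$. Apply the automorphism that sends $\zeta$ to $\zeta^t$ and fixes the $Q$th roots of unity, and take valuations. We get $\sum_mE(m)\{tm/p\}=0$ for all $t\in\ZZ_p^*$, where braces denote the fractional part. Multiplying by $\varrho(t)$ for a Dirichlet character $\varrho$ and summing over $t$ gives
\[
\Big(\sum_mE(m)\bar\varrho(m)\Big)\Big(\sum_{t=1}^{p-1}t\varrho(t)\Big)=0.
\]
The first factor vanishes for odd $\varrho$ by Lemma~\ref{l_gauss}(4), and for even $\varrho$ because $E$ is odd. Thus $E=0$.

Now suppose that $\prod_{1\le m<p/2}\Gamma_m^{E(m)}=1$, and extend $E$ to an odd function. Then $\prod_{m\in\ZZ_p^*}g_m^{E(m/3)-3E(m)}=1$. By the previous paragraph, $E(m/3)=3E(m)$ for all $m$. Considering the largest $|E(m)|$ gives $E=0$. So, by Kronecker's theorem, every tail of the sequence $(\Gamma_m^e)_{1\le m<p/2}$, $e=1,2,\dots$, is dense in the torus.

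For each pair $i=(a_0,b_0)$ choose a large $e_i$ such that $z'_i(m):=\Gamma_m^{e_i}$ is within $\tau$ of $z_i(m)$ for all $1\le m<p/2$. Let $F_i$ be the extension of $\FF_Q$ of degree $e_i$, let $\chi_i=\chi\circ\mathrm{Norm}$, and put
\[
c_i(a,b)=-1+2\cdot\mathbf 1[a=a_0]+2\cdot\mathbf 1[b=b_0]\in\{-1,1,3\}.
\]
Add one more index $i=0$, with a field $F_0$ of prime order congruent to $1$ modulo $p$, a character $\chi_0$ of order $p$, and $c_0(a,b)=1$. Let $U$ be the additive group of $\prod_iF_i$, let $U^*=\prod_iF_i^*$, and define $\Phi_{ab}$ by
\[
\zeta^{\Phi_{ab}(u)}=\prod_i\chi_i(u_i)^{c_i(a,b)}.
\]
For large $y$, the prime number theorem for progressions lets us choose $F_0$ so that $y\le|U|\le(1+\tau)y$. All the fields can be taken large, so $|U^*|\ge(1-\tau)|U|$.

Write $\xi(u)=\prod_i\vartheta_i(t_iu_i)$, where $\vartheta_i$ is the canonical additive character of $F_i$. Entry $(a,b)$ of our matrix is
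\[
\prod_i\overline{\chi_i^{mc_i(a,b)}}(t_i)\;G\big(\chi_i^{mc_i(a,b)}\big).
\]
All these characters are non-trivial, so the matrix is zero if some $t_i=0$. Otherwise put $g_{i,m}=G(\chi_i^m)/\sqrt{|F_i|}$. We have $g_{i,cm}=g_{i,m}^c$ for $c=\pm1$. For $i\ne0$, Lemma~\ref{l_gauss}(2) gives $g_{i,3m}=g_{i,m}^3\Gamma_m^{e_i}$. Since $c_i(a,b)=3$ only for $i=(a,b)$, the entry equals
\[
\sqrt{|U|}\;z'_{ab}(m)\prod_i\big(g_{i,m}\,\bar\chi_i(t_i)^m\big)^{c_i(a,b)}.
\]
Each $c_i(a,b)$ is a function of $a$ plus a function of $b$. So the last product splits into a row factor and a column factor of modulus $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_main}]
The lower bound is Theorem~\ref{t_low}. For the upper bound, fix a small $\eps>0$.

\emph{Classes of variables.} Partition the $\eta$-bounded distributions into finitely many cells, say $T$, so that any two in a cell have the same alphabet and agree pointwise within a factor $1+\eps$. Fix a representative of each cell. Fix a large prime $p$, and put $L=\lceil n/(\ell-T)\rceil$. Split the variables into $\ell$ classes of size at most $L$, possibly empty, each lying within one cell. This is possible because $n/L+T\le\ell$. Let $\nu_i$ be the representative for class $i$. For large $p$ and then large $n$,
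\begin{equation}\label{sizes}
\ell L\le(1+\eps\eta)n,\qquad rL\le R+(\ell L-n)/\eta\le(1+\eps)R.
\end{equation}

Apply Lemma~\ref{l_group} to $\nu_1,\dots,\nu_\ell$. Then apply Lemma~\ref{l_phase} with
\[
z_{ab}(m)=\exp(2\pi\mathrm i\,b\,s_m(a)/B),\qquad\tau=\eps/\sqrt A,\qquad y=L/(Bp).
\]
There are finitely many possible tuples $(\nu_i)$, so this works for all $n\ge n_0(\eta,\eps)$.

\emph{The array.} We have $L\le Bp|U|\le(1+\eps)L$. Label the members of each class by distinct triples $(b,\beta,v)\in\ZZ_B\times\ZZ_p\times U$. The rows are the triples $\omega=(a,\alpha,u)\in[A]\times\ZZ_p\times U$. By \eqref{sizes} their number is
\[
N=Ap|U|\le rBp|U|\le(1+\eps)^2R.
\]
Let $j$ lie in class $i$ and have label $(b,\beta,v)$. If $u-v\notin U^*$, put $\pi_{\omega j}=\mu_j$. Otherwise let $x$ be the $i$th coordinate of $f_a(\alpha-\beta+\Phi_{ab}(u-v))$, and put
\[
\pi_{\omega j}=\mu_j+\theta(\mathbf 1_x-\bar\nu_{ai}),\qquad\theta=(1+\eps)^{-3},
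\]
where $\mathbf 1_x$ is the point mass at $x$. Since $\bar\nu_{ai}\le(1+\eps)^2\mu_j$, this is a distribution, and it gives $x$ mass at least $\theta\ge1-3\eps$.

We check the conditions of Lemma~\ref{l_complete}. Averaging over $\alpha$ gives (a). The case $u-v\notin U^*$ occurs for at most $\eps N$ rows when $j$ is fixed. It occurs for at most $\eps\ell Bp|U|\le2\eps n$ variables when $\omega$ is fixed. This gives (b).

\emph{The norm.} Let $\varphi_a(\alpha)$ be $\phi(f_a(\alpha))$ minus its average over $\alpha$. Let $W_0$ have rows $(a,\alpha,u)$ and a block of $r$ columns for each $(b,\beta,v)$. Its entry there is $\varphi_a(\alpha-\beta+\Phi_{ab}(u-v))^T$ if $u-v\in U^*$, and zero otherwise.

Thus $W_0$ is a convolution on $\ZZ_p\times U$, with a real kernel whose values are $A\times Br$ matrices. Its norm is the largest norm of a Fourier coefficient of the kernel. At the character $(\alpha,u)\mapsto\zeta^{-m\alpha}\xi(u)$, this coefficient is zero if $m=0$. For $m\ne0$ its block $(a,b)$ is
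\[
\sqrt p\;\hat f_a(m)^T\sum_{u\in U^*}\zeta^{m\Phi_{ab}(u)}\xi(u).
\]
By conjugation it suffices to consider $1\le m<p/2$. Lemma~\ref{l_phase} then gives $\|W_0\|\le\sqrt{p|U|}\max_m\|Y'_m\|$, where $Y'_m$ has blocks $z'_{ab}(m)\hat f_a(m)^T$.

Define $Y_m$ in the same way with $z$ in place of $z'$. The sum $\sum_bz_{ab}(m)\overline{z_{a'b}(m)}$ is $B$ if $s_m(a)=s_m(a')$, and $0$ otherwise. So $Y_mY_m^*$ is block diagonal, and Lemma~\ref{l_group}(ii) gives $\|Y_m\|\le(1+\eps)\sqrt{Br}$. Also
\[
\|Y'_m-Y_m\|_F\le\tau\sqrt{AB}\,(1+\eps)\sqrt r=\eps(1+\eps)\sqrt{Br}.
\]
Hence $\|W_0\|\le(1+\eps)^2\sqrt{p|U|Br}\le(1+\eps)^{5/2}\sqrt N$.

Finally, for $j$ in class $i$, write $\psi_j$ as a constant plus $\Lambda_j\phi_i$ for a matrix $\Lambda_j$. Then $\Lambda_j\Lambda_j^T$ is the covariance of $\psi_j$ under $\nu_i$. Since $\nu_i\le(1+\eps)\mu_j$, we get $\|\Lambda_j\|^2\le1+\eps$. The matrix $W$ arises from $\theta W_0$ by deleting the unused columns and multiplying the columns of each variable $j$ on the right by $\Lambda_j^T$. Therefore $\|W\|\le\theta(1+\eps)^3\sqrt N=\sqrt N$, which is (c).

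Lemma~\ref{l_complete} now gives $h_2(\mu)\le\log R+O_\eta(\eps^{1/5}\log(1/\eps))$ for $n\ge n_0(\eta,\eps)$. As $\eps$ can be arbitrarily small, the theorem follows.
\end{proof}

\subsection{Min-entropy of finite-outcome variables}

For equally distributed bits, the largest possible probability of the all-ones string has been studied for every $d$; see Peled, Yadin and Yehudayoff~\cite{PYY}. For $d=2$ we can treat all $\eta$-bounded distributions.

\begin{theorem}\label{t_min}
Fix $\eta>0$. As $n\to\infty$, uniformly over all $\eta$-bounded $\mu$,
\[
h_2^{\min}(\mu)=\log\Big(1+\sum_{j=1}^n\Big(\frac1{w_j}-1\Big)\Big)+o(1).
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{t_low}. Fix $0<\eps<1$. Let $x^*$ be a string of most likely values, so that $|\Psi(x^*)|^2=K^*=\Theta(n)$. The unit vector $v=\psi(x^*)/|\psi(x^*)|$ has blocks $v_j$ of length $O(n^{-1/2})$. Let $Y_j\sim\mu_j$ be independent, abbreviate $\psi_j(Y_j)$ to $\psi_j$, and put $T_j=\langle v_j,\psi_j\rangle$ and $T=\sum_jT_j$.

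Let $\rho(t)=\eps^{-1/2}\exp(-(1/\eps-1)t^2/2)$. This is the density of the centered normal law of variance $\eps$ with respect to the standard one. By the central limit theorem, $\E\rho(T)\to1$, $\E\rho'(T)\to0$ and $\E\rho''(T)\to\eps-1$. Taylor expansion about $T-T_j$, or about $T-T_i-T_j$ for $i\ne j$, gives
\begin{align*}
\E[\rho(T)\psi_j\psi_j^T]&=\E[\rho(T)]\,I+O(n^{-1/2}),\\
\E[\rho(T)\psi_j]&=\E[\rho'(T)]\,v_j+O(n^{-1}),\\
\E[\rho(T)\psi_i\psi_j^T]&=\E[\rho''(T)]\,v_iv_j^T+O(n^{-3/2}).
\end{align*}
Let $P_0$ be the law of $Y$ reweighted in proportion to $\rho(T)$, and let $\tilde v=(0,v)$. These estimates show that $M(P_0)=I-(1-\eps)\tilde v\tilde v^T+o(1)$ in operator norm.

Mix $P_0$ with the point mass at $x^*$, giving the latter weight $(1-\eps)/K^*$. Since $\Psi(x^*)/\sqrt{K^*}=\tilde v+o(1)$, the resulting $P_1$ has $M(P_1)=I+o(1)$. For large $n$, Lemma~\ref{l_real} realizes $(I-(1-\eps)M(P_1))/\eps$ by a distribution $P_2$. Then $(1-\eps)P_1+\eps P_2$ has moment matrix $I$ and gives $x^*$ probability at least $(1-\eps)^2/K^*$. Now let $\eps\to0$.
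\end{proof}

\subsection{Equally distributed bits}

\begin{theorem}\label{t_d}
Fix $d\ge2$ and let $1/n\le q\le n^{-0.68}$. Then $h_d(n,q)\le d\log(1/q)+o(1)$. If also $nq/\log n\to\infty$, then
\[
h_d(n,q)=d\log(1/q)+o(1).
\]
\end{theorem}

\begin{proof}
If $nq/\log n\to\infty$, Chebyshev's inequality gives $\PR[S<d]=O(1/(nq))=o(1/\log n)$. So the lower bound follows from Theorem~\ref{t_rare}.

For the upper bound put $y=\lceil1/q\rceil$. By Baker, Harman and Pintz~\cite{BHP}, consecutive primes near $x$ differ by $O(x^{0.525})$. So there is a prime $Q=y+b-1$ with $nq\le b=O(nq+q^{-0.525})$. Note that $Qq\to1$. Take $k=\lceil n/b\rceil\le Q$ groups of $b$ bits. Then $n\le kb\le2n$, and the extra bits are discarded at the end.

Let $P_0$ make the groups independent. In each group it gives probability $1/Q$ to every unit vector and $(y-1)/Q$ to the zero vector. Compare this, within one group, with independent bits of mean $q$. The ratios of the latter probabilities to the former are
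\begin{align*}
Qq(1-q)^{b-1}&\ge(1+(b-1)q)(1-(b-1)q),\\
\frac Q{y-1}(1-q)^b&\ge(1+bq)(1-bq).
\end{align*}
Both are at least $1-b^2q^2$. So the product distribution on all $kb$ bits equals $(1-\delta)P_0+\delta P_1$ for some distribution $P_1$, where
\[
\delta=kb^2q^2=O(n^2q^3+nq^{1.475})=O(n^{-0.003}).
\]

We now replace both components while preserving their $d$-wise marginals. For $P_0$ we use Joffe's construction~\cite{J74}. Evaluate a random polynomial of degree less than $d$ over $\FF_Q$ at $k$ distinct points, one for each group. The values $1,\dots,b$ select the unit vectors, and the other values select zero. For $P_1$ we use Lemma~\ref{l_car}. By \eqref{mix}, the entropy of the new mixture is at most $d\log Q+\delta d\log(2n+1)+o(1)=d\log(1/q)+o(1)$.
\end{proof}

\begin{theorem}\label{t_bits}
Let $0<q=q(n)\le1/2$, and put
\[
F(n,q)=\begin{cases}\kappa(nq)\log(1/q)&\text{if }q\le n^{-1/2},\\ \log n&\text{if }q>n^{-1/2}.\end{cases}
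\]
Then $h_2(n,q)\ge(1-o(1))F(n,q)$. If $q\le n^{-0.68}$, or $q=n^{-o(1)}$, or $1/q$ is a power of two, then $h_2(n,q)=(1+o(1))F(n,q)$.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{t_rare} and from Theorem~\ref{t_low} with $\eta=q$. For $q=n^{-o(1)}$ the upper bound is \eqref{crude}.

Let $q\le n^{-0.68}$ and $\lambda=nq$. By passing to subsequences we may assume that $\lambda$ has a limit in $[0,\infty]$. If the limit is $0$, independent bits have entropy $(1+o(1))\lambda\log(1/q)$, which suffices. If it is $\infty$, we use Theorem~\ref{t_d}. Otherwise put $\lambda'=(n-1)q$ and define a random integer $S$ as follows. If $\lambda'<2$, let $s=3$ and
\[
\PR[S=1]=\lambda(1-\lambda'/2),\qquad\PR[S=3]=\lambda\lambda'/6.
\]
These numbers sum to at most $3/4+q$. If $\lambda'\ge2$, let $s=\lfloor\lambda'\rfloor+1$ and
\[
\PR[S=s]=\frac{\lambda(s-\lambda')}s,\qquad\PR[S=s+1]=\frac{\lambda(\lambda'-s+1)}{s+1}.
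\]
These sum to $\lambda(2s-\lambda')/(s(s+1))$, which is at most $1$ by \eqref{ds} applied to a binomial variable with parameters $n,q$. In both cases the remaining mass goes to $S=0$.

We have $\E S=\lambda$ and $\E[S(S-1)]=\lambda\lambda'$. So a uniform string of weight $S$ has pairwise independent bits of mean $q$. Equality holds in \eqref{ds} on the support of $S$, and hence $\E\min\{S,2\}\le\kappa(\lambda)+o(1)$. Apply Lemma~\ref{l_car} to the conditional distribution given each weight $S\ge2$. By \eqref{mix}, the entropy becomes at most $\log3+(\kappa(\lambda)+o(1))\log(n+1)$, as required.

Finally let $q=2^{-s}$ and $m=\max\{s,\lceil\log n\rceil-s\}$. Fix a linear surjection $\Lambda:\FF_{2^m}\to\FF_2^s$. For independent uniform $a\in\FF_{2^m}$ and $b\in\FF_2^s$, the variables $Y_u=\Lambda(au)+b$, $u\in\FF_{2^m}$, are uniform and pairwise independent. Toss one more coin. With probability $1-q$ put $X_{u,v}=\mathbf 1[Y_u=v]$ for all $u$ and all $v\in\FF_2^s$. With probability $q$ put $X_{u,v}=\mathbf 1[Y_u=0]$ instead. Each of these $2^{m+s}\ge n$ bits has mean $q$, and any two are both $1$ with probability $q^2$. Thus
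\[
h_2(n,q)\le m+s+1\le\max\{\log n,2\log(1/q)\}+2.
\]
This is $(1+o(1))F(n,q)$ in the remaining range $q>n^{-0.68}$.
\end{proof}

\section{Conclusions}

For pairwise independent variables whose probabilities are bounded away from zero, the least entropy and the least min-entropy are now determined up to $o(1)$. The proof of Theorem~\ref{t_main} gives no useful rate of convergence, and it would be interesting to find the true order of the error.

Two ranges remain open. For pairwise independent bits of mean $q=n^{-\alpha}$ with $0<\alpha<0.68$, we have matched the lower bound only when $1/q$ is a power of two. We do not know whether the leading term can depend on the arithmetic of $q$. For $d\ge3$ and a fixed bias we have no analogue of Theorem~\ref{t_main}. In particular, Theorem~\ref{t_three} does not determine how far $h_3(n,q)$ lies above $\log(n/q)$.

\begin{thebibliography}{99}

\bibitem{AHSD} B.~Albanna, C.~Hillar, J.~Sohl-Dickstein and M.~DeWeese. Minimum and maximum entropy distributions for binary systems with known means and pairwise correlations. \emph{Entropy} 19, 2017.

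\bibitem{AGM} N.~Alon, O.~Goldreich and Y.~Mansour. Almost $k$-wise independence versus $k$-wise independence. \emph{Inform. Process. Lett.} 88, 2003.

\bibitem{B13} L.~Babai. Entropy versus pairwise independence. Manuscript, 2013.

\bibitem{BHP} R.~Baker, G.~Harman and J.~Pintz. The difference between consecutive primes, II. \emph{Proc. London Math. Soc.} 83, 2001.

\bibitem{BSS} J.~Batson, D.~Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 2012.

\bibitem{BP} A.~Bhangale and A.~Potukuchi. A short note on the joint entropy of $n/2$-wise independence. arXiv:1709.00752.

\bibitem{C73} P.~Cameron. Extending symmetric designs. \emph{J. Combin. Theory Ser. A} 14, 1973.

\bibitem{DS} D.~Dawson and D.~Sankoff. An inequality for probabilities. \emph{Proc. Amer. Math. Soc.} 18, 1967.

\bibitem{dLD} W.~de Launey and J.~Dawson. An asymptotic result on the existence of generalised Hadamard matrices. \emph{J. Combin. Theory Ser. A} 65, 1994.

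\bibitem{GP} D.~Gavinsky and P.~Pudl\'ak. On the joint entropy of $d$-wise-independent variables. \emph{Comment. Math. Univ. Carolin.} 57, 333--343, 2016. arXiv:1503.08154.

\bibitem{IR} K.~Ireland and M.~Rosen. \emph{A Classical Introduction to Modern Number Theory}, 2nd ed. Springer, 1990.

\bibitem{J74} A.~Joffe. On a set of almost deterministic $k$-independent random variables. \emph{Ann. Probab.} 2, 1974.

\bibitem{KaM} H.~Karloff and Y.~Mansour. On construction of $k$-wise independent random variables. \emph{Combinatorica} 17, 1997.

\bibitem{KoM} D.~Koller and N.~Megiddo. Constructing small sample spaces satisfying given constraints. \emph{SIAM J. Discrete Math.} 7, 1994.

\bibitem{Kr} J.-L.~Krivine. Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. \emph{Adv. Math.} 31, 1979.

\bibitem{L65} H.~Lancaster. Pairwise statistical independence. \emph{Ann. Math. Statist.} 36, 1965.

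\bibitem{La} R.~Lata\l a. Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.} 133, 2005.

\bibitem{PYY} R.~Peled, A.~Yadin and A.~Yehudayoff. The maximal probability that $k$-wise independent bits are all 1. \emph{Random Structures Algorithms} 38, 2011.

\bibitem{R47} C.~R.~Rao. Factorial experiments derivable from combinatorial arrangements of arrays. \emph{Suppl. J. Roy. Statist. Soc.} 9, 1947.

\bibitem{S18} D.~Stinson. Bounds for orthogonal arrays with repeated rows. arXiv:1812.05145.

\bibitem{Sz} F.~Sz\"oll\H osi. Mutually unbiased bases, Gauss sums and the asymptotic existence of Butson Hadamard matrices. \emph{RIMS K\^oky\^uroku} 1872.

\bibitem{W} L.~Washington. \emph{Introduction to Cyclotomic Fields}, 2nd ed. Springer, 1997.

\bibitem{Y66} K.~Yamamoto. On a conjecture of Hasse concerning multiplicative relations of Gaussian sums. \emph{J. Combin. Theory} 1, 1966.

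\end{thebibliography}
\end{document}
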